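\documentclass[10pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ep}{\varepsilon}
\newcommand{\tp}{^{\mathrm T}}
\newcommand{\xo}{x^{\star}}
\DeclareMathOperator{\B}{B}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title{The Price of Discarding Samples in Convex Programs with Multiple Chance Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the scenario approach, sampled constraints may be discarded a posteriori in order to lower the cost. For convex programs with several independently sampled chance constraints, Schildbach, Fagiano and Morari have stated a guarantee in which each constraint pays only for its own support rank and its own discarded samples, provided that the discarded samples are violated.

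This paper shows that the guarantee is false in general and determines its replacement: the binomial factor of the constraint at hand must be replaced by the product of the binomial factors of all constraints. The corrected bound holds for every removal algorithm whose discarded samples are violated, without a non-degeneracy assumption. For a constraint of rank $\rho\geq2$ and a violation level $\ep<1/\rho$, the product is the best possible constant; it is approached by linear programs with a suitable removal algorithm as the sample sizes grow. The failure also affects optimal removal, as well as greedy and marginal removal in a fixed order. For large $N$ and $\ep\leq1/25$, there is a linear program with $N$ chance constraints of rank at most two, and exponentially many rows, in which discarding one sample from each of $N-1$ constraints forces the remaining one to use order $N/\ep$ samples. The entire benefit of its support rank is then lost.
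\end{abstract}

\section{Introduction}

Many decision problems carry several reliability requirements, each of which involves only a few of the decision variables. The scenario approach replaces every such requirement by finitely many sampled constraints. Its practical value depends on how many samples are needed, and on whether this number can be chosen for each requirement separately.

\subsection{Sampling and Discarding}

For a single convex chance constraint in $\R^d$, the link between the sample size $K$ and the violation probability $V$ of the scenario solution is established in \cite{CC05,CG08}. If $R$ samples are discarded, and all of them are violated by the new solution, then by \cite{C10,CG11}
\begin{equation}\label{eq:classic}
\Pr[V>\ep]\leq\binom{R+d-1}{R}\B(\ep;R+d-1,K),\qquad
\B(\ep;n,K):=\sum_{j=0}^{n}\binom Kj\ep^j(1-\ep)^{K-j}.
\end{equation}
The binomial factor accounts for the freedom of the removal algorithm. It can be avoided by particular removal schemes \cite{RPM23}. Recent bounds for optimal and sequential removal, again for a single risk, are given in \cite{C26b}.

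\subsection{Multiple Chance Constraints}

Schildbach, Fagiano and Morari \cite{SFM13} consider $N$ chance constraints with separate samples. Their Sampling Theorem shows that, without removal, the dimension $d$ can be replaced for constraint $i$ by its \emph{support rank} $\rho_i$. This idea has been used and refined in \cite{SFFM14,Z15,F18}, and joint certificates for several independently sampled criteria are developed in \cite{G26} and \cite[Sec.\,9]{C26a}.

The Discarding Theorem \cite[Thm.\,5.8]{SFM13} extends the statement to the case where $R_j$ violated samples are removed from each constraint $j$. It asserts that
\begin{equation}\label{eq:claim}
\Pr[V_i>\ep]\leq M_i\,\B(\ep;R_i+\rho_i-1,K_i),\qquad M_i:=\binom{R_i+\rho_i-1}{R_i},
\end{equation}
regardless of what is removed from the other constraints.

\subsection{Novel Contributions}

The proof of \eqref{eq:claim} relies on the Sampling Theorem, where the other constraints are frozen by conditioning on their samples. However, a removal algorithm sees all samples. What it retains from constraint $j$ may thus depend on the samples of constraint $i$, and it can steer the solution to a place where these samples happen to leave a gap. This paper quantifies the effect.

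First, \eqref{eq:claim} becomes true if $M_i$ is replaced by $M:=M_1\cdots M_N$ (Theorem \ref{thm:upper}). The original constant remains valid if the other removals ignore the samples of constraint $i$, and it at most doubles if $\rho_i=1$ (Proposition \ref{prop:nocoupling}).

Second, for all ranks and removal counts with $\rho_i\geq2$, and every $\ep<1/\rho_i$, no constant smaller than $M$ is valid for all sample sizes and all algorithms that remove violated samples (Theorem \ref{thm:tight}). Hence \eqref{eq:claim} fails for these $\ep$ as soon as $\rho_i\geq2$ and one other constraint of rank at least two discards one sample.

Third, the effect occurs for the three removal algorithms described in \cite{SFM13}, with greedy and marginal removal proceeding in a fixed order. For large $N$ and $\ep\leq1/25$, a constraint of rank two that discards nothing can require order $N/\ep$ samples in dimension $d=2N$ (Theorem \ref{thm:standard}). This is the order that \eqref{eq:classic} prescribes without any structure.

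The Sampling Theorem of \cite{SFM13} is not affected. The Discarding Theorem is also stated there under an alternative monotonicity assumption, which is not examined here.

Several tools are borrowed. Counting solutions by their number of violated constraints goes back to \cite{Cl93,GW01}, and perturbing and padding a degenerate problem to \cite{CG08,C10}; a limit over finite populations is also used in \cite{C26b}. Factors that count convex subproblems are familiar from non-convex scenario programs \cite{MSL15}. The construction in Section \ref{sec:standard} is inspired by backtracking in noisy search \cite{FRPU94}.

\subsection{Organization of the Paper}

Section \ref{sec:problem} fixes the setting. Section \ref{sec:structure} develops the combinatorial structure behind the corrected bound, which is proved in Section \ref{sec:upper}. Section \ref{sec:tight} shows that its constant is optimal. Section \ref{sec:standard} treats the standard removal algorithms, and Section \ref{sec:example} gives a numerical instance.

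\section{Problem Formulation}\label{sec:problem}

\subsection{The Scenario Program}

Let $\X\subset\R^d$ be compact and convex, and let $\delta$ be a random uncertainty. For each $j=1,\dots,N$, a multi-sample $\omega^{(j)}=(\delta^{(j,1)},\dots,\delta^{(j,K_j)})$ is drawn. The scenario program is
\begin{equation}\label{eq:msp}
\min_{x\in\X}\ c\tp x\qquad\text{s.t.}\quad f_j(x,\delta^{(j,\kappa)})\leq0\quad\forall\,\kappa\leq K_j,\ j\leq N,
\end{equation}
with ties broken lexicographically. All events considered are assumed to be measurable.

\begin{assumption}[Standing Assumptions]\label{ass}
(a) Each $f_j(\cdot,\delta):\R^d\to\R$ is convex.
(b) All samples are independent copies of $\delta$.
(c) Program \eqref{eq:msp} is almost surely feasible, for all sample sizes.
(d) Constraint $j$ has support rank at most $\rho_j\geq1$. That is, there is a subspace $L_j$ of codimension at most $\rho_j$ with $f_j(x+\xi,\delta)=f_j(x,\delta)$ for all $x$, $\delta$ and $\xi\in L_j$.
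\end{assumption}

A problem is called \emph{linear} if $\X$ is a polytope and each $f_j(\cdot,\delta)$ is a maximum of finitely many affine functions (\emph{rows}). A convex piecewise linear objective is brought into the form \eqref{eq:msp} by one epigraph variable, which does not change the support ranks.

\subsection{Removal Algorithms and Violation Probability}

Fix integers $R_j\geq0$. It is assumed throughout that $K_j\geq R_j+\rho_j$.

\begin{definition}[Admissible Removal]
A \emph{removal} $D$ consists of $R_j$ samples from $\omega^{(j)}$ for each $j$. It is \emph{admissible} if the solution $\xo_D$ of \eqref{eq:msp} without these samples violates every one of them. A \emph{removal algorithm} maps $\omega=(\omega^{(1)},\dots,\omega^{(N)})$ to a removal. It is admissible if its output is almost surely admissible.
\end{definition}

This is the setting of \cite[Def.\,5.1, Ass.\,5.3]{SFM13}. That paper also requires $K_j\geq d$, which is compatible with the counterexamples below. Write $V_i(x):=\Pr[f_i(x,\delta)>0]$, and $V_i:=V_i(\xo_D)$ for the removal chosen by the algorithm. With $M_j$ as in \eqref{eq:claim}, put
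\[
M:=\prod_{j=1}^N M_j,\qquad \bar M_i:=M/M_i,\qquad \beta_i:=\B(\ep;R_i+\rho_i-1,K_i).
\]
The number $\bar M_i$ shall be called the \emph{coupling factor}. Recall that $\B(\ep;H-1,K)$ is the probability that the $H$-th smallest of $K$ independent uniform points in $(0,1)$ exceeds $\ep$.

\section{Structural Properties of the Sampled Constraints}\label{sec:structure}

This section is deterministic. Let $P=P_1\cup\dots\cup P_N$ be a finite indexed family of constraints with a common feasible point in $\X$, where $P_j$ consists of $n\geq\max_j\rho_j$ instances of chance constraint $j$. For $S\subseteq P$, let $\xo(S)$ be the solution under the constraints in $S$.

For disjoint $A,W\subseteq P$, the family $\{S: A\subseteq S\subseteq P\setminus W\}$ is called the \emph{cell} $(A,W)$. A cell is \emph{sound} if, for each of its members $S$, every constraint of $P$ violated by $\xo(S)$ lies in $W$.

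\subsection{The Partition Lemma}

\begin{lemma}[Partition]\label{lem:partition}
The subsets of $P$ can be partitioned into sound cells $(A,W)$ with $|A\cap P_j|\leq\rho_j$ for all $j$.
\end{lemma}

\begin{proof}
First, the problem is made polyhedral. Let $Z:=\{\xo(S):S\subseteq P\}$ and $Q:=\conv Z$. For $h\in P_j$, put
\[
C_h:=\conv\{x\in Z: x\text{ satisfies }h\}+L_j .
\]
This is a non-empty polyhedron whose points all satisfy $h$. Hence $\xo(S)$ is the lexicographic optimum of the polytope $Q_S:=Q\cap\bigcap_{h\in S}C_h$. For small $\tau>0$, the vector $c':=c+(\tau,\tau^2,\dots,\tau^d)$ reproduces the lexicographic order on the finitely many vertices of these polytopes. So $\xo(S)$ is the unique minimizer of $c'^{\mathrm T}x$ on $Q_S$, for all $S$.

Second, the problem is perturbed. For $\gamma>0$ and $\eta\in(0,\gamma)^P$, let $x'(S)$ be the unique minimizer of $q(x):=c'^{\mathrm T}x+\gamma\|x\|^2$ over $Q$, subject to $\dist(x,C_h)\leq\eta_h$ for $h\in S$. By compactness, $x'(S)\to\xo(S)$ as $\gamma\to0$, uniformly in $\eta$. Fix $\gamma$ so small that $\dist(x'(S),C_h)>\gamma$ whenever $\xo(S)$ violates $h$.

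If $h\notin S$, then $x'(S)$ is a continuous function of $\eta$ that does not involve $\eta_h$. By Fubini's theorem, $\eta$ can therefore be fixed such that $\dist(x'(S),C_h)\neq\eta_h$ for all $S$ and all $h\notin S$. Define
\[
A(S):=\{h:\dist(x'(S),C_h)=\eta_h\}\subseteq S,\qquad W(S):=\{h:\dist(x'(S),C_h)>\eta_h\}\subseteq P\setminus S .
\]
If $x'(S')=x'(S)$, then $S'$ lies in the cell $(A(S),W(S))$. The converse also holds, because inactive constraints of a convex program can be dropped and satisfied ones can be added. These cells thus form a partition, and they are sound by the choice of $\gamma$.

Third, suppose that $|A\cap P_j|>\rho_j$ for one of the cells. For $h\in A\cap P_j$, let $E_h:=\{x:\dist(x,C_h)\leq\eta_h\}$. Let $E$ be the convex set of points in $Q$ that satisfy the perturbed constraints in $A\setminus P_j$ and have $q(x)<q(x'(A))$. All sets $E_h$ contain $x'(A)$. Since $A\setminus\{h\}$ lies outside the cell, $x'(A\setminus\{h\})$ belongs to $E$ and to every $E_{h'}$ with $h'\neq h$.

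The images of these sets in $\R^d/L_j$ are thus at least $\rho_j+2$ convex sets, of which every proper subfamily has a common point. By Helly's theorem, all of them have a common point. As the sets $E_h$ are invariant under $L_j$, it lifts to a point of $E\cap\bigcap_hE_h$. This contradicts the optimality of $x'(A)$.
\end{proof}

\subsection{The Counting Lemma}

\begin{lemma}[Counting]\label{lem:count}
The sets $S\subseteq P$ with $|S\cap P_j|\geq\rho_j$ for all $j$ can be partitioned into sound cells with $|A\cap P_j|=\rho_j$ for all $j$. For any $w_1,\dots,w_N$ with $0\leq w_j\leq n-\rho_j$, exactly $\prod_j\binom{w_j+\rho_j-1}{w_j}$ of these cells have $|W\cap P_j|=w_j$ for all $j$.
\end{lemma}

\begin{proof}
Given such a set $S$, take its cell $(A,W)$ from Lemma \ref{lem:partition}. For each $j$, scan $P_j\setminus(A\cup W)$ in a fixed order until $|A\cap P_j|=\rho_j$. Each scanned element is added to $A$ if it lies in $S$, and to $W$ otherwise. All members of the resulting cell produce the same scan, so this gives the required partition.

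Let $\nu(w)$ be the number of cells with given $w=(w_1,\dots,w_N)$. Form a random set by including each element of $P_j$ independently with probability $p_j$. Computing in two ways the probability that it lies in some cell yields
\[
\sum_w\nu(w)\prod_jp_j^{\rho_j}(1-p_j)^{w_j}
=\prod_j\sum_{w_j=0}^{n-\rho_j}\binom{w_j+\rho_j-1}{w_j}p_j^{\rho_j}(1-p_j)^{w_j}.
\]
On the right, $w_j$ is the number of failures before the $\rho_j$-th success. Divide by $\prod_jp_j^{\rho_j}$ and compare coefficients in the variables $1-p_j$.
\end{proof}

\section{Feasibility of the Reduced Solution}\label{sec:upper}

\subsection{The Coupled Discarding Theorem}

\begin{theorem}[Coupled Discarding]\label{thm:upper}
Under Assumption \ref{ass}, for every $i$ and $\ep\in(0,1)$, the expected number of admissible removals $D$ with $V_i(\xo_D)>\ep$ is at most $M\beta_i$. In particular, every admissible removal algorithm satisfies
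\[
\Pr[V_i>\ep]\leq\prod_{j=1}^N\binom{R_j+\rho_j-1}{R_j}\ \B(\ep;R_i+\rho_i-1,K_i).
\]
\end{theorem}

\begin{proof}
Fix $P$ as in Section \ref{sec:structure}, with $n\geq\max_jK_j$, and let the $\omega^{(j)}$ be independent, uniformly random $K_j$-subsets of the $P_j$. Let $X_n$ count the admissible removals $D$ for which $\xo_D$ violates more than $\ep n$ members of $P_i$.

For such a removal, the cell $(A,W)$ of Lemma \ref{lem:count} that contains $\omega\setminus D$ satisfies $A\subseteq\omega$, $W\cap\omega=D$ and $w_i>\ep n$. Different removals therefore have different cells, and
\[
\E X_n\leq\sum_{w:\,w_i>\ep n}\ \prod_j\binom{w_j+\rho_j-1}{w_j}\binom{w_j}{R_j}\binom{n-\rho_j-w_j}{K_j-\rho_j-R_j}\Big/\binom n{K_j}.
\]
The product of the first two binomial coefficients equals $M_j\binom{w_j+\rho_j-1}{R_j+\rho_j-1}$. Hence the $j$-th factor is $M_j\Pr[T_j=w_j+\rho_j]$, where $T_j$ is the $(R_j+\rho_j)$-th smallest element of a random $K_j$-subset of $\{1,\dots,n\}$. Summation gives
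\begin{equation}\label{eq:finite}
\E X_n\leq M\Pr[T_i>\ep n+\rho_i]\ \longrightarrow\ M\beta_i\qquad(n\to\infty).
\end{equation}

Now extend each multi-sample $\omega^{(j)}$ to an infinite i.i.d.\ sequence, and let $P_j$ consist of its first $n$ terms. By exchangeability, \eqref{eq:finite} still holds. By the law of large numbers, almost surely every admissible $D$ with $V_i(\xo_D)>\ep$ is counted by $X_n$ for all large $n$. Fatou's lemma completes the proof.
\end{proof}

\subsection{Two Cases with Little or No Coupling}

\begin{proposition}[Limited Coupling]\label{prop:nocoupling}
Let Assumption \ref{ass} hold.
(a) If an admissible algorithm chooses its removals for all $j\neq i$ without using $\omega^{(i)}$, then $\Pr[V_i>\ep]\leq M_i\beta_i$.
(b) If $\rho_i=1$, then every removal algorithm satisfies $\Pr[V_i>\ep]\leq2\beta_i$.
\end{proposition}

\begin{proof}
(a) Condition on the other samples, include their retained constraints in $\X$, and apply Theorem \ref{thm:upper} with $N=1$.

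(b) The sampled constraints have the form $l(\delta)\leq y\leq r(\delta)$ for a linear functional $y$ of $x$, with possibly infinite end points. Two independent intervals intersect almost surely, so $\operatorname{ess\,sup}l\leq\operatorname{ess\,inf}r$. Up to a null set, the violation set of any point is therefore either $\{l>y\}$ or $\{r<y\}$.

Each of these two families is nested, so its members of probability greater than $\ep$ contain a common set of probability at least $\ep$. If $V_i>\ep$, one of these two sets contains at most $R_i$ samples. For each set, this has probability at most $\B(\ep;R_i,K_i)=\beta_i$.
\end{proof}

\section{Tightness of the Coupling Factor}\label{sec:tight}

The example of this section places many independent copies of a simple problem side by side, within the same $\rho_1$ variables. The removals in the other constraints decide which copy is used.

\subsection{Switching and Sweeping}

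For an integer vector or scalar $m$, let $a_m(z):=2m\tp z-\|m\|^2$ be the tangent of $\|z\|^2$ at $m$.

\begin{lemma}[Switching]\label{lem:switch}
If $m,m'$ are integer vectors and $\|z-m\|_\infty\leq1/4$, then $a_m(z)-a_{m'}(z)\geq\frac12\|m-m'\|^2$. Consequently, for finitely many bounded functions $\phi_m$ and sufficiently large $\Gamma$, the maximum $\max_m\{\Gamma a_m(z)+\phi_m\}$ equals its $m$-th term whenever $\|z-m\|_\infty\leq1/4$.
\end{lemma}

\begin{proof}
The difference equals $\|m-m'\|^2+2(z-m)\tp(m-m')$, and $\|m-m'\|_1\leq\|m-m'\|^2$ for integer vectors.
\end{proof}

Next, consider $K$ independent samples, each with a uniform \emph{type} $k\in\{1,\dots,q\}$ and an independent uniform \emph{position} in $(0,1/q)$. Let $T_{k,l}$ be the $l$-th smallest position of type $k$. Set $T_{k,0}:=0$, and $T_{k,l}:=1/q$ if there are fewer than $l$ such samples. For a vector $s$ of $q$ non-negative integers, put $v(s):=\sum_kT_{k,s_k}$.

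\begin{lemma}[Sweeping]\label{lem:sweep}
Let $0<\ep<1/q$ and $\|s\|_1=H$ with $1\leq H\leq K$.
(a) $\Pr[v(s)>\ep]=\B(\ep;H-1,K)$.
(b) If $s'\neq s$ and $\|s'\|_1=H$, then $\Pr[v(s')>\ep\mid v(s)>\ep]\to0$ as $K\to\infty$.
\end{lemma}

\begin{proof}
The $H$ spacings $T_{k,l}-T_{k,l-1}$, $1\leq l\leq s_k$, sum to $v(s)$. On the region $v(s)<1/q$, their joint density is $\frac{K!}{(K-H)!}(1-v(s))^{K-H}$. This is also the density of the first $H$ spacings of $K$ uniform points in $(0,1)$, which proves (a).

For (b), fix $\gamma>0$ with $\ep+2\gamma<1/q$. By (a), $\Pr[v(s)\leq\ep+\gamma\mid v(s)>\ep]\to1$. Given spacings with $v(s)\leq\ep+\gamma$, the other $K-H$ samples are uniform on the positions beyond the $T_{k,s_k}$. With probability tending to one, every type thus has $H$ further samples within distance $\gamma$ of $T_{k,s_k}$.

Fix $k$ with $s'_k<s_k$, and let $Y:=T_{k,s_k}-T_{k,s_k-1}$. On the above events, $v(s')\leq\ep+\gamma-Y+q\gamma$, so $v(s')>\ep$ requires $Y<(q+1)\gamma$. Given their sum, the spacings are uniform on a simplex, so this has probability at most $H(q+1)\gamma/\ep$. Let $\gamma\to0$.
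\end{proof}

\subsection{The Tightness Theorem}

For given $N\geq2$, $\ep$ and $(\rho_j,R_j,K_j)_{j\leq N}$, let $F$ be the supremum of $\Pr[V_1>\ep]$ over all linear problems in dimension $d=1+\sum_j\rho_j$ that satisfy Assumption \ref{ass}, and all admissible removal algorithms.

Let $\pi_j$ be the probability that $K_j$ balls, thrown uniformly into $\rho_j$ boxes, put at least $R_j$ balls into every box. Put $\pi:=\pi_2\cdots\pi_N$. Note that $\pi\to1$ as $K_2,\dots,K_N\to\infty$.

\begin{theorem}[Tightness]\label{thm:tight}
Let $\rho_1\geq2$ and $0<\ep<1/\rho_1$.
\begin{itemize}
\item[(a)] For all sample sizes, $\pi\bigl(1-(1-\beta_1)^{\bar M_1}\bigr)\leq F\leq M\beta_1$.
\item[(b)] $\liminf_{K_1\to\infty}F/(M\beta_1)\geq\pi$. Hence the constant $M$ in Theorem \ref{thm:upper} cannot be reduced.
\item[(c)] Let $R_1=0$ and $\gamma>0$. If $\ep$ is sufficiently small, then (b) holds with $\pi-\gamma$ in place of $\pi$ even if every sampled constraint is required to be a single linear inequality.
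\end{itemize}
\end{theorem}

\begin{proof}
The upper bound in (a) is Theorem \ref{thm:upper}. For the lower bounds, write $\rho:=\rho_1$ and $n:=\sum_{j\geq2}\rho_j$, and fix a large integer $L$. The variables are $u\in\R^\rho$ and $z\in[0,L+\frac14]^n$, where $z$ has one block of $\rho_j$ coordinates for each $j\geq2$.

\emph{The constraints.} A sample of constraint $j\geq2$ picks a uniformly random coordinate $k$ of its block and imposes $z_k\leq\ell+\zeta$. The \emph{level} $\ell$ is uniform on $\{0,\dots,L-1\}$, and $\zeta$ is uniform on $(0,\frac14)$.

Call the points $m\in\{0,\dots,L\}^n$ \emph{sites}, and label them by distinct integers $\nu=\nu(m)$. With $\mathbf 1$ the all-ones vector and $e_1$ the first unit vector, define
\[
\xi^m(u):=u-\nu e_1+4a_\nu(u_1-u_2)\mathbf 1 .
\]
This is an affine bijection of $\R^\rho$, because $\xi^m_1-\xi^m_2=u_1-u_2-\nu$. If $\xi^m(u)\in[0,\frac14]^\rho$, then $|u_1-u_2-\nu|\leq\frac14$. For any other site $m'$, with label $\nu'$, Lemma \ref{lem:switch} then gives
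\begin{equation}\label{eq:slack}
\xi^{m'}_k(u)\leq\tfrac14+|\nu-\nu'|-2(\nu-\nu')^2<0\qquad\forall\,k .
\end{equation}
A sample of constraint $1$ supplies, independently for each site $m$, a uniform type $k_m\in\{1,\dots,\rho\}$ and a uniform threshold $t_m\in(0,\frac14)$. It imposes
\[
f_1:=\max_m\{\xi^m_{k_m}(u)-t_m\}\leq0 .
\]
Restrict $u$ to a box containing all sets $\{\xi^m\in[0,\frac14]^\rho\}$. The ranks are as required, and a point with $z=0$ and $\xi^m(u)=0$ is always feasible.

\emph{The solution.} The objective is
\[
\max_m\bigl\{\Gamma a_m(z)+\|\xi^m(u)-\tfrac14\mathbf 1\|_1\bigr\}-C\sum_kz_k ,
\]
with $\Gamma$ from Lemma \ref{lem:switch} and $C>2\Gamma L$. It decreases strictly in each $z_k$. So at the optimum $z_k$ equals its smallest retained upper bound, and the maximum is attained at the site $m=\lfloor z\rfloor$.

By \eqref{eq:slack}, the optimal $u$ is then given by $\xi^m_k(u)=\tau_k$. Here $\tau_k$ is the smallest retained threshold $t_m$ of type $k$, or $\frac14$ if there is none. Moreover, $V_1=\sum_k4\tau_k/\rho$.

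\emph{The removals.} For $j\geq2$, an \emph{option} splits $R_j$ into $\rho_j$ non-negative integers $r_k$ and removes the $r_k$ smallest bounds on coordinate $k$. There are $M_j$ options, and an option is \emph{available} if enough samples exist on each coordinate. Once the site $m$ is fixed, the $M_1$ options of constraint $1$ are defined in the same way from the pairs $(k_m,t_m)$. Every constraint has an available option, and available options almost surely form an admissible removal. Let the algorithm select an admissible removal with the largest $V_1$.

Let $\mathcal E$ be the event that, for each $j\geq2$, all options are available and all sampled levels are distinct. Then $\Pr[\mathcal E]\geq\pi-\sum_{j\geq2}K_j^2/L$. On $\mathcal E$, the $\bar M_1$ combinations of options lead to $\bar M_1$ distinct sites, which depend only on $\omega^{(2)},\dots,\omega^{(N)}$.

At a fixed site, apply Lemma \ref{lem:sweep} with $q=\rho$ and positions $4t_m/\rho$. An available option $r$ of constraint $1$ gives $V_1=v(r+\mathbf 1)$. If $r$ is unavailable, some type has fewer than $R_1$ samples, and an available option that removes all of them gives $V_1\geq1/\rho>\ep$. Thus the site permits $V_1>\ep$ whenever $v(r+\mathbf 1)>\ep$ for some $r$.

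Denote the probability of the latter event by $p$. These events are independent for different sites, so letting $L\to\infty$ yields
\[
F\geq\pi\bigl(1-(1-p)^{\bar M_1}\bigr).
\]
Lemma \ref{lem:sweep}(a) gives $p\geq\beta_1$, which proves (a). Lemma \ref{lem:sweep}(b) and Bonferroni's inequality give $p=(1+o(1))M_1\beta_1\to0$ as $K_1\to\infty$, which proves (b).

For (c), fix $L$ with $\Pr[\mathcal E]\geq\pi-\gamma$. Let a sample of constraint $1$ pick just one site $m$, uniformly at random, and impose only $\xi^m_{k_m}(u)\leq t_m$. Apply Lemma \ref{lem:sweep} to the $q=\rho(L+1)^n$ types $(m,k)$, for $\ep<1/q$. At site $m$ one has $V_1=v(s)$, where $s$ is the indicator vector of the $\rho$ types of $m$. Bonferroni's inequality over the $\bar M_1=M$ reachable sites gives $\Pr[V_1>\ep\mid\mathcal E]\geq(1-o(1))M\beta_1$.
\end{proof}

\subsection{Explicit Bounds on the Sample Size}

\begin{corollary}[Sample Size]\label{cor:size}
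Let $H:=R_1+\rho_1$ and $\theta\in(0,1)$. Under Assumption \ref{ass}, every admissible algorithm has $\Pr[V_1>\ep]\leq\theta$ if
\[
K_1\geq\frac2\ep\Bigl(2H+\log\frac{\bar M_1}\theta\Bigr).
\]
Conversely, if $\rho_1\geq2$, $\ep<1/\rho_1$, $\theta\leq\frac18$ and $\pi\geq\frac12$, then $F\leq\theta$ requires
\[
K_1\geq\frac1{2\ep}\max\Bigl\{H,\ \log\frac{\bar M_1}{3\theta}\Bigr\}.
\]
\end{corollary}

\begin{proof}
Let $X$ be binomial with parameters $K_1$ and $\ep$, so that $\beta_1=\Pr[X<H]$. Then $\beta_1\leq2^{H}\E2^{-X}\leq2^He^{-\ep K_1/2}$ and $M_1\leq2^H$, which gives the first claim.

For the second, Theorem \ref{thm:tight}(a) implies $\bar M_1\beta_1\leq-\log(1-2\theta)\leq3\theta$. Combine this with $\beta_1\geq(1-\ep)^{K_1}\geq e^{-2\ep K_1}$, and with $\frac58\leq1-\beta_1\leq\ep K_1/H$.
\end{proof}

In this range, the required sample size is thus determined up to an absolute factor. It contains the term $\ep^{-1}\sum_{j\neq1}\log M_j$, which is absent from \cite{SFM13}.

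\section{The Standard Removal Algorithms}\label{sec:standard}

The algorithm of Section \ref{sec:tight} deliberately seeks a large violation probability. This section shows that seeking a low cost is enough. Throughout, $R_1=0$ and $R_2=\dots=R_N=1$.

The algorithms are those of \cite[Ex.\,5.2]{SFM13}. \emph{Optimal removal} minimizes the final cost over all removals. The other two visit the constraints $2,\dots,N$ in this order and solve the program again after each step. \emph{Greedy removal} discards the sample of the current constraint whose removal lowers the cost most. \emph{Marginal removal} discards the one with the largest Lagrange multiplier.

\subsection{Construction of the Problem}

Let $n:=N-1$, $\bar n:=\lfloor n/2\rfloor$, $0<\ep\leq1/25$, and $K_2,\dots,K_N\geq2N$. The variables are $z=(u,v)\in[0,1+\sigma]^{2n}$, a scalar $w$ in a sufficiently large interval, and the epigraph variable. Thus $d=2N$.

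For $t=1,\dots,n$, a sample of constraint $t+1$ picks $u_t$ or $v_t$ with equal probability and bounds it from above by $\ell+\zeta$. Here $\zeta$ is uniform on $(0,\sigma)$. The level $\ell$ is $0$ with probability $2/K_{t+1}$, in which case the sample is an \emph{outlier}, and $1$ otherwise.

An index $p\in\{1,\dots,n\}$ is \emph{alive} in a vector $b\in\{0,1\}^n$ if
\begin{equation}\label{eq:alive}
\sum_{s=p}^t(2-3b_s)>0\qquad\forall\,t=p,\dots,n .
\end{equation}
In particular, $b_p=0$ in this case. The index $0$ is never alive. Let $Z_p(b)$ be the number of zeros among $b_p,\dots,b_n$, and $Y(v):=\sum_t2^tv_t$. Define
\[
g_b(v,p):=\begin{cases}Z_p(b)-2^{-p}\bigl(Y(v)-Y(b)\bigr)&\text{if $p$ is alive in $b$,}\\0&\text{otherwise.}\end{cases}
\]
A sample of constraint $1$ is an index $p$, which is uniform on $\{1,\dots,\bar n\}$ with probability $25\ep$ and $0$ otherwise. It imposes
\[
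f_1:=\max_{b\in\{0,1\}^n}\bigl\{\Lambda a_{Y(b)}(Y(v))+g_b(v,p)\bigr\}-w\leq0 .
\]
This function depends only on $Y(v)$ and $w$. So all support ranks are at most two, and Assumption \ref{ass} holds. With \emph{sites} $m=(b',b)\in\{0,1\}^{2n}$, the objective is
\begin{equation}\label{eq:obj}
w+\max_m\bigl\{\Gamma a_m(z)-\Lambda a_{Y(b)}(Y(v))\bigr\}-C\sum_t(u_t+v_t)+\tfrac34\sum_tv_t .
\end{equation}
Let $\Psi(z)$ be the cost after minimizing over $w$. The constants are chosen in the following order, independently of the samples and of $K_1$.
\begin{itemize}
\item[(i)] Take $\Lambda$ and then $\Gamma>0$ from Lemma \ref{lem:switch}, applied to the two maxima for $z\in[0,2]^{2n}$.
\item[(ii)] Take $C\geq\Gamma+2n+1$ so large that $\Psi$ decreases strictly in every coordinate.
\item[(iii)] Take $\sigma\leq2^{-n-4}$ so small that $\Psi$ varies by less than $\frac18$ on each cube $m+[0,\sigma]^{2n}$.
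\end{itemize}

\subsection{Outcome of the Removal}

By (ii), each coordinate of the optimal $z$ equals its smallest retained upper bound. Hence $z$ lies in the cube of the site $m=(b',b)$ whose zeros mark the coordinates with a retained outlier. All three algorithms discard the smallest bound of some coordinate, since only these have a positive multiplier or an effect on the cost. So all three are admissible.

Let $p^\star(b)$ be the smallest sampled index that is alive in $b$, and $G(b):=Z_{p^\star(b)}(b)$. If there is none, set $p^\star(b):=\infty$ and $G(b):=0$. Near the cube of $m$, the terms with $\Lambda$ cancel and
\[
\Psi(z)=\Gamma a_m(z)-C\sum_t(u_t+v_t)+\tfrac34\sum_tv_t+\max_{p\text{ sampled}}g_b(v,p).
\]
The values $Z_p(b)$ of the alive indices are positive integers that decrease strictly in $p$, and $|Y(v)-Y(b)|<\frac18$. So the last maximum is attained at $p^\star(b)$, or it is zero. Therefore
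\begin{equation}\label{eq:cost}
\Psi(m)=-(C-\Gamma)\|m\|_1+\tfrac34\|b\|_1+G(b).
\end{equation}
By (iii), any difference of at least $\frac14$ in \eqref{eq:cost} decides a comparison of the true costs.

Almost surely at most one sampled bound is active on each coordinate. Its multiplier is unique, and it equals
\begin{equation}\label{eq:mult}
-\frac{\partial\Psi}{\partial u_t}=C-2\Gamma b'_t\qquad\text{or}\qquad
-\frac{\partial\Psi}{\partial v_t}=C-2\Gamma b_t-\tfrac34+2^{\,t-p^\star(b)} .
\end{equation}
The definitions also give the following \emph{flip property}. Changing $b_t$ from $0$ to $1$ makes no index alive. It lowers $G$ by at least $1$ if $p^\star(b)\leq t$, and it leaves $G$ unchanged if $p^\star(b)>t$.

Let $\overline b_t:=1$ if $v_t$ has at most one outlier, and $\overline b_t:=0$ otherwise. Every removal gives $b\leq\overline b$. Call $t$ \emph{free} if $u_t$ and $v_t$ have exactly one outlier each. Let $\underline b$ be $\overline b$ with all free positions set to $0$.

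For $p\geq1$, let $I_p:=\{p,\dots,\tau_p\}$, where $\tau_p$ is the first $t$ at which \eqref{eq:alive} fails for $\overline b$, or $n$ if there is none. Let $U$ be the union of the $I_p$ over the sampled indices $p\geq1$. Finally, let $\mathcal G$ be the event that no $p\leq\bar n$ is alive in $\overline b$.

\begin{lemma}[Outcome]\label{lem:outcome}
On $\mathcal G$, each of the three algorithms ends with a vector $b$ in which no sampled index is alive, and $b_t>\underline b_t$ holds for at most $|U|$ positions $t$.
\end{lemma}

\begin{proof}
On $\mathcal G$, an index $1\leq p\leq\bar n$ is not alive in any vector that agrees with $\overline b$ on $I_p$.

Consider first greedy and marginal removal, and let $b$ be the vector before step $t$. This step can change only the bit $b_t$ of $b$, and only from $0$ to $1$. Two rules apply.

(A) If $p^\star(b)\leq t$, then $b_t=\overline b_t$ after the step. This needs proof only if $v_t$ has exactly one outlier. Removing it lowers \eqref{eq:cost} by at least $C-\Gamma+\frac14$, and any other choice lowers it by at most $C-\Gamma$. By \eqref{eq:mult}, its multiplier is at least $C+\frac14$, and that of any other sample of this constraint is at most $C$.

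(B) If $p^\star(b)>t$ and $t$ is free, then $b_t$ stays $0$. Indeed, the outlier on $u_t$ has gain $C-\Gamma$ and multiplier $C$. The outlier on $v_t$ has gain $C-\Gamma-\frac34$ and multiplier at most $C-\frac14$.

If a sampled index $p$ were alive after step $\tau_p$, it would have been alive at all earlier steps. Then (A) would make $b$ agree with $\overline b$ on $I_p$, a contradiction. So $p$ is not alive after step $\tau_p$. If $b_t>\underline b_t$ at the end, then $t$ is free, and by (B) some sampled $p\leq t$ was alive before step $t$. Hence $t\in I_p\subseteq U$.

Now consider optimal removal. Since $C-\Gamma\geq2n+1$, it maximizes $\|m\|_1$. This forces $b_t=\underline b_t$ at all positions that are not free. The free bits can be chosen arbitrarily, and they minimize $\frac34\|b\|_1+G(b)$.

If $p=p^\star(b)$ were finite, some $t\in I_p$ would have $b_t<\overline b_t$. This position would be free, and flipping it would gain at least $\frac14$. Hence $G(b)=0$. The vector equal to $\overline b$ on $U$ and to $\underline b$ elsewhere also has $G=0$. Therefore $\|b\|_1\leq\|\underline b\|_1+|U|$.
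\end{proof}

\subsection{The Lower Bound}

\begin{theorem}[Standard Removal]\label{thm:standard}
There are absolute constants $c_0>0$ and $N_0$ with the following property. Let $N\geq N_0$, $0<\ep\leq1/25$ and $K_2,\dots,K_N\geq2N$. Then there is a linear problem in dimension $2N$, with all support ranks at most two, such that for $R_1=0$ and $R_2=\dots=R_N=1$ the optimal, the greedy and the marginal removal are all admissible, and each of them has
\[
\Pr[V_1>\ep]\geq0.99\qquad\text{whenever}\quad 2\leq K_1\leq c_0N/\ep .
\]
\end{theorem}

\begin{proof}
Take the problem above. The pairs $(\underline b_t,\overline b_t)$ are independent of each other and of $\omega^{(1)}$. With $K=K_{t+1}\to\infty$,
\begin{align*}
\Pr[\overline b_t=1]&=(1-\tfrac1K)^K+(1-\tfrac1K)^{K-1}\to2e^{-1},\\
\Pr[t\text{ is free}]&=(1-\tfrac1K)(1-\tfrac2K)^{K-2}\to e^{-2}.
\end{align*}
Since $2-6e^{-1}<-0.2$ and $2-6e^{-1}+3e^{-2}>0.19$, for large $N$ one has
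\[
\E[2-3\overline b_t]\leq-\tfrac16,\qquad\E[2-3\underline b_t]\geq\tfrac16 .
\]
Write $S_t(b):=\sum_{s\leq t}(2-3b_s)$. By Hoeffding's inequality and a union bound, with probability at least $0.995$ for large $N$, the event $\mathcal G$ holds and $S_t(\underline b)\geq\bar n/8$ for all $t\geq\bar n$.

The sum of $2-3\overline b_s$ over $I_p$ is at least $-1$. By optional stopping, its mean is at most $-\E|I_p|/6$. Hence $\E|I_p|\leq6$ and $\E|U|\leq150\,\ep K_1$. For small $c_0$, Markov's inequality gives $|U|\leq\bar n/72$ with probability at least $0.995$.

On these events, Lemma \ref{lem:outcome} shows that the final vector $b$ satisfies
\[
S_t(b)\geq\frac{\bar n}8-\frac{3\bar n}{72}=\frac{\bar n}{12}\qquad\forall\,t=\bar n,\dots,n .
\]
For each integer $l$ with $0\leq l<\bar n/12$, take the last $t\geq0$ with $S_t(b)\leq l$. Then $t<\bar n$, and the index $t+1$ is alive. Since the steps of $S_t$ are at most $2$, each index arises from at most two values of $l$. So at least $\bar n/24$ of the indices $1,\dots,\bar n$ are alive.

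No sampled index is alive, so the final solution has $w=\Lambda a_{Y(b)}(Y(v))$. Every alive index $p$ therefore gives $f_1=g_b(v,p)>0$. It follows that $V_1\geq25\ep/24>\ep$.
\end{proof}

For $K_1=\lfloor c_0N/\ep\rfloor$, which is at least $d$ if $\ep\leq c_0/2$, the right-hand side of \eqref{eq:claim} is exponentially small in $N$. On the other hand, $O((N+\log(1/\theta))/\ep)$ samples suffice by Corollary \ref{cor:size}, since $\bar M_1=2^{N-1}$. The order $N/\ep$ is therefore exact for each of the three algorithms.

\begin{remark}[Scope of the Lower Bounds]
(a) Constraint $1$ has $2^{N-1}$ rows, and for fixed $\ep$ exponentially many are unavoidable. With $r$ rows, its violation sets have VC dimension $O(\rho_1\log2r)$. For $R_1=0$, a sample size of order $\ep^{-1}\bigl(\rho_1\log(2r)\log(2/\ep)+\log(1/\theta)\bigr)$ then suffices by \cite{BEHW89}, whatever is removed elsewhere. With a single row, the coupling factor still appears for small $\ep$, by Theorem \ref{thm:tight}(c).
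(b) Theorem \ref{thm:standard} determines the order of the sample size. Whether a standard algorithm also attains the exact constant $M$ is not decided here.
\end{remark}

\section{Example: Five Hundred Constraints of Rank Two}\label{sec:example}

The constants in Theorem \ref{thm:standard} are small, but for optimal removal the effect is visible at ordinary sizes. Take $N=500$ constraints of rank two, $\ep=1\%$, and $K_j=2311$ for all $j$. These values appear in \cite[Tab.\,6.1]{SFM13}. With $R_1=0$ and $R_2=\dots=R_N=1$, the bound \eqref{eq:claim} reads
\[
\Pr[V_1>0.01]\leq\B(0.01;1,2311)\approx2\cdot10^{-9}.
\]

Use the construction of Section \ref{sec:standard}, in dimension $d=1000$, with two simplifications. The last term of \eqref{eq:obj} is dropped. A sample of constraint $1$ consists of independent uniform numbers $\delta_b\in(0,1)$, one for each $b\in\{0,1\}^{499}$, and $g_b:=\delta_b$.

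Let $G(b)$ now be the largest sampled value of $\delta_b$. Then $\Psi(m)=-(C-\Gamma)\|m\|_1+G(b)$ and $V_1=1-G(b)$. If there are $k$ free positions, optimal removal minimizes $G$ over $2^k$ vectors $b$, up to an error that vanishes with $\sigma$.

Each of the $499$ positions is free with probability at least $0.135$. A Chernoff bound gives $k\geq40$ with probability above $0.997$. The events $G(b)<0.99$ are independent, and each has probability $0.99^{2311}>2^{-34}$. For $k\geq40$, at least one of them occurs except with probability $e^{-64}$. Hence, for sufficiently small $\sigma$,
\[
\Pr[V_1>0.01]>0.99 .
\]
If the other $499$ removals are instead chosen without using the samples of constraint $1$, Proposition \ref{prop:nocoupling}(a) restores the bound of about $2\cdot10^{-9}$.

\begin{thebibliography}{99}\small
\bibitem{BEHW89} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth, \emph{Learnability and the Vapnik--Chervonenkis dimension}, J. ACM, 36 (1989).
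\bibitem{C10} G.~C. Calafiore, \emph{Random convex programs}, SIAM J. Optim., 20 (2010).
\bibitem{C26a} G.~C. Calafiore, \emph{Exact risk-complexity laws for projective boundaries in scenario optimization and distribution-free certification}, arXiv:2609.01355 (2026).
\bibitem{C26b} G.~C. Calafiore, \emph{Foundations and limits of risk guarantees for scenario decisions}, arXiv:2612.34351 (2026).
\bibitem{CC05} G.~C. Calafiore and M.~C. Campi, \emph{Uncertain convex programs: randomized solutions and confidence levels}, Math. Program., 102 (2005).
\bibitem{CG08} M.~C. Campi and S.~Garatti, \emph{The exact feasibility of randomized solutions of uncertain convex programs}, SIAM J. Optim., 19 (2008).
\bibitem{CG11} M.~C. Campi and S.~Garatti, \emph{A sampling-and-discarding approach to chance-constrained optimization: feasibility and optimality}, J. Optim. Theory Appl., 148 (2011).
\bibitem{Cl93} K.~L. Clarkson, \emph{A bound on local minima of arrangements that implies the upper bound theorem}, Discrete Comput. Geom., 10 (1993).
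\bibitem{FRPU94} U.~Feige, P.~Raghavan, D.~Peleg, and E.~Upfal, \emph{Computing with noisy information}, SIAM J. Comput., 23 (1994).
\bibitem{F18} D.~Frick, P.~G. Sessa, T.~A. Wood, and M.~Kamgarpour, \emph{Exploiting structure of chance constrained programs via submodularity}, arXiv:1801.03258 (2018).
\bibitem{G26} S.~Garatti, A.~Falsone, L.~Manieri, A.~Car\`e, M.~C. Campi, and M.~Prandini, \emph{Scenario theory for multi-criteria data-driven decision making}, arXiv:2604.00553 (2026).
\bibitem{GW01} B.~G\"artner and E.~Welzl, \emph{A simple sampling lemma: analysis and applications in geometric optimization}, Discrete Comput. Geom., 25 (2001).
\bibitem{MSL15} P.~Mohajerin Esfahani, T.~Sutter, and J.~Lygeros, \emph{Performance bounds for the scenario approach and an extension to a class of non-convex programs}, IEEE Trans. Automat. Control, 60 (2015).
\bibitem{RPM23} L.~Romao, A.~Papachristodoulou, and K.~Margellos, \emph{On the exact feasibility of convex scenario programs with discarded constraints}, IEEE Trans. Automat. Control, 68 (2023).
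\bibitem{SFFM14} G.~Schildbach, L.~Fagiano, C.~Frei, and M.~Morari, \emph{The scenario approach for stochastic model predictive control with bounds on closed-loop constraint violations}, Automatica, 50 (2014).
\bibitem{SFM13} G.~Schildbach, L.~Fagiano, and M.~Morari, \emph{Randomized solutions to convex programs with multiple chance constraints}, SIAM J. Optim., 23 (2013). Statements and numbering refer to the preprint arXiv:1205.2190.
\bibitem{Z15} X.~Zhang, S.~Grammatico, G.~Schildbach, P.~Goulart, and J.~Lygeros, \emph{On the sample size of random convex programs with structured dependence on the uncertainty}, Automatica, 60 (2015).
\end{thebibliography}

\end{document}
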